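# UNCOORDINATED LEARNING RATES IN ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual Q-learning is known to converge in 2-player zero-sum games when the ratio of the players' learning rates has a limit. However, players who do not observe each other cannot arrange this. We ask which conditions on each player's own nonincreasing learning rates guarantee convergence, and find two exact thresholds, valid for $N$ players engaged in zero-sum games along the edges of any connected graph. The first uses a decay index in $[0,1]$, which measures how abruptly a sequence of rates can fall: convergence is guaranteed if and only if the indices are limited to a total of 1. The second concerns rates of order $1/n$: the lower bound $c/n$ guarantees convergence if and only if $c\ge N-1$. Beyond either threshold we construct zero-sum games in which strategies cycle forever with high probability. The cycling can occur with rates that agree to within an arbitrarily small relative error. The same thresholds hold for stochastic fictitious play.

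**Key words.** reinforcement learning, zero-sum games, network games, stochastic approximation, player-dependent learning rates

**AMS subject classifications.** 91A26, 93E35, 62L20, 68T05

## 1. Introduction.

This paper concerns the individual Q-learners of Leslie and Collins (2005), who adapt to their own rewards and observe nothing else. Leslie and Collins prove convergence in 2-player zero-sum games when the players share a sequence of learning rates, and also when one player is infinitely more cautious than the other. Both hypotheses relate the rates of different players. We ask what can be guaranteed if each player only obeys a rule about her own rates.

We will show that monotonicity and the usual summability conditions are not enough. Two further conditions each ensure convergence in every zero-sum network game (Propositions 3.2 and 3.4), and each has the best possible constant on every connected graph (Proposition 4.1 and Corollary 4.4). For two players, the classical rate $1/n$ lies exactly on the boundary. For three or more, decreasing rates within one percent of $1/n$ can sustain a cycle.

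The closest earlier results are those of Sayin and Cetiner (2022) for fictitious play, and of Arslantas et al. (2023) for a family of algorithms that includes individual Q-learning. Both treat two players and assume that the ratio of their rates has a finite positive limit. Sayin and Cetiner suggest replacing the limit by conditions on the upper and lower limits. Our examples show that, for smooth best responses, no game-independent interval for the ratio can serve this purpose.

Our convergence proofs start from the Bregman divergence, which Gao and Pavel (2021) and Leonardos, Piliouras, and Spendlove (2021) use as a Lyapunov function for autonomous Q-learning dynamics. We weight each player's term by her reciprocal learning rate, as do Sayin and Cetiner (2022) and, for optimistic gradient methods, Hsieh, Antonakopoulos, and Mertikopoulos (2021). The new issue is that changing the weights feeds energy into the system, as in parametric resonance, and this has to be measured exactly.

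Our examples use the Hamiltonian structure of zero-sum learning (see Bailey and Piliouras (2019)). We prescribe a trajectory and then fit convex functions to it, in the spirit of Bolte and Pauwels (2022). We make it attracting by changing derivatives along it, an idea that goes back to Franks (1971).

In section 2 we describe the model and define the decay index. Section 3 proves convergence, and section 4 shows that the conditions cannot be weakened. Section 5 carries both results over to two related algorithms.

## 2. Learning rates in zero-sum network games.

There are $N\ge2$ players, placed at the nodes of a graph $\Gamma$. Player $i$ has a finite action set $A^i$, mixed strategies $\Delta^i$, and expected reward

$$r^i(a)=\sum_{j\sim i}r^{ij}(a^i,a^j),\qquad r^{ij}(a^i,a^j)+r^{ji}(a^j,a^i)=0 .$$

We call this a *zero-sum game on* $\Gamma$. A single edge gives the 2-player zero-sum games. Realized rewards may be random, with bounded conditional variance.

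The smooth best response $\beta^i(q)$ is the maximizer in

$$\Psi^i(q)=\max_{\pi\in\Delta^i}\{\pi\cdot q+\tau v^i(\pi)\}.$$

Here $\tau>0$. The function $v^i$ is continuous on $\Delta^i$ and smooth with negative definite Hessian in the interior, and its slope becomes infinite at the boundary. Entropy, which gives Boltzmann action selection, is an example. Thus $\Psi^i$ is smooth, $\nabla\Psi^i=\beta^i$, and $\nabla^2\Psi^i$ is positive semidefinite with the constant vectors as its kernel. A *Nash distribution* is a joint strategy with $\tilde\pi^i=\beta^i(\tilde q^i)$ for each $i$, where $\tilde q^i=r^i(\cdot,\tilde\pi^{-i})$. One exists by Brouwer's theorem, and we fix it.

Under individual Q-learning, player $i$ draws $a^i_n$ from $\pi^i_n=\beta^i(Q^i_n)$, receives $R^i_n$, and sets

$$Q^i_{n+1}(a)=Q^i_n(a)+\lambda^i_{n+1}\,\mathbb I_{\{a^i_n=a\}}\frac{R^i_n-Q^i_n(a)}{\pi^i_n(a)}. \tag{2.1}$$

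Throughout, each sequence $\{\lambda^i_n\}$ is deterministic, positive, and nonincreasing, with $\sum_n\lambda^i_n=\infty$ and $\sum_n(\lambda^i_n)^2<\infty$. We use (2.1) only in the form

$$Q^i_{n+1}=Q^i_n+\lambda^i_{n+1}\{r^i(\cdot,\pi_n^{-i})-Q^i_n+U^i_{n+1}\}, \tag{2.2}$$

where $U_{n+1}$ is a martingale difference whose conditional variance is bounded when $Q_n$ lies in a bounded set. Like Leslie and Collins, we state convergence on the event that the values remain bounded.

We call $m^i_n=1/\lambda^i_n$ the *memory* of player $i$, and define her *decay index* by

$$\theta^i=1-\frac1{\max\{1,\ \limsup_n\,(m^i_{n+1}-m^i_n)\}}\in[0,1].$$

The rates $(n+C)^{-\rho}$ with $1/2<\rho\le1$ have index 0. The rates $c/n$ with $c\le1$ have index $1-c$. Rates that are held constant and occasionally halved have index 1.

The following lemma separates the noise from the drift.

**LEMMA 2.1.** *Let $e_{n+1}=(1-\lambda_{n+1})e_n+\lambda_{n+1}U_{n+1}$ and $Z_n=\sum_{k\le n}\lambda_kU_k$. If $Z_n$ converges, then $e_n\to0$. If all $\lambda_n\le1$, then $|e_n|\le|e_0|+2\max_{k\le n}|Z_k|$ in any norm.*

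*Proof.* Both claims follow from $e_{n+1}-Z_{n+1}=(1-\lambda_{n+1})(e_n-Z_n)-\lambda_{n+1}Z_n$. □

## 3. Convergence.

In this section we measure each player's distance from equilibrium, and the effect of her opponents on it, by

$$D^i(q)=\Psi^i(q^i)-\Psi^i(\tilde q^i)-\tilde\pi^i\cdot(q^i-\tilde q^i),$$

$$T^i(q)=(\beta^i(q^i)-\tilde\pi^i)\cdot\{r^i(\cdot,\beta^{-i}(q))-\tilde q^i\}.$$

The zero-sum property gives $\sum_iT^i=0$.

Fix $R>|\tilde q|$. There are constants $\delta,C>0$ such that, for $|q|\le R+1$,

$$(\beta^i(q^i)-\tilde\pi^i)\cdot(q^i-\tilde q^i)\ge(1+3\delta)D^i,\qquad |\beta^i(q^i)-\tilde\pi^i|+|T^i|\le C\sqrt{D^i}. \tag{3.1}$$

To see this, put $z=q^i-\tilde q^i$ and $H(s)=z^{\mathsf T}\nabla^2\Psi^i(\tilde q^i+sz)z$. The inner product in (3.1) is $\int_0^1H$, while $D^i=\int_0^1(1-s)H$. On the ball, $H(s)$ lies between fixed positive multiples of the squared distance from $z$ to the constant vectors, and both inequalities follow. In particular,

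$$\nabla D^i\cdot\{r^i(\cdot,\beta^{-i}(q))-q^i\}\le T^i-(1+3\delta)D^i. \tag{3.2}$$

Let $\Omega_R$ be the event $\sup_n|Q_n|\le R$. By (3.1), convergence of the strategies follows once we show that $D^i(Q_n)\to0$ almost surely on $\Omega_R$, for every $i$ and $R$. Define the *energy* $E_n=\sum_im^i_nD^i(Q_n)$.

**LEMMA 3.1.** *There is a constant $C'$ such that, whenever $|Q_n|\le R$,*

$$\mathbb E[E_{n+1}\mid\mathcal F_n]\le\sum_i(m^i_{n+1}-1-3\delta)D^i(Q_n)+C'\sum_i\lambda^i_{n+1}.$$

*Proof.* The gradient of $D^i$ is bounded and its Hessian is locally bounded. Hence $D^i(q+z)\le D^i(q)+\nabla D^i\cdot z^i+C''|z^i|^2$ for $|q|\le R$ and all $z$. Apply this to (2.2), multiply by $m^i_{n+1}$, use (3.2), and sum over $i$. □

We combine this with a consequence of the theorem of Robbins and Siegmund (1971). Suppose $V_n\ge0$ and $\mathbb E[V_{n+1}\mid\mathcal F_n]\le(1-a_n)V_n+b_n$ for large $n$, where $a_n,b_n\ge0$, $\sum a_n=\infty$, and $\sum b_n<\infty$. Then $V_n\to0$ almost surely. To use this on $\Omega_R$, we set $V_n$ to zero once $Q_n$ has left the ball.

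**PROPOSITION 3.2.** *Suppose that $\lambda^i_n=O(1/n)$ and $\liminf_nn\lambda^i_n\ge N-1$ for each $i$. Then in any zero-sum game on $\Gamma$, $\pi_n\to\tilde\pi$ almost surely on the event that the values remain bounded.*

*Proof.* Write $\underline\lambda_n=\min_i\lambda^i_n$. Since memories are nondecreasing, for large $n$

$$\frac{m^i_{n+1}-1-3\delta}{m^i_n}\le\{1-(1+3\delta)\underline\lambda_{n+1}\}\prod_j\frac{m^j_{n+1}}{m^j_n}.$$

Put $V_n=n^{N-1}E_n/\prod_jm^j_n$. Lemma 3.1 gives, for large $n$,

$$\begin{aligned}\mathbb E[V_{n+1}\mid\mathcal F_n]&\le(1+1/n)^{N-1}\{1-(1+3\delta)\underline\lambda_{n+1}\}V_n+O(n^{-2})\\&\le(1-\delta/n)V_n+O(n^{-2}).\end{aligned}$$

Thus $V_n\to0$. Since $m^j_n=O(n)$, we have $D^i(Q_n)=O(V_n)$. □

Our second condition allows the rates to have different orders of magnitude, and allows their ordering to change infinitely often. We first deal with a player of index 1.

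**LEMMA 3.3.** *If $\theta^j=1$ and $\theta^i=0$ for all $i\ne j$, then $D^j(Q_n)\to0$ almost surely on $\Omega_R$.*

*Proof.* For $i\ne j$ and large $n$ we have $m^i_{n+1}-1-3\delta\le m^i_n-2\delta$. With $V_n=E_n/m^j_n\ge D^j(Q_n)$, Lemma 3.1 therefore gives

$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le(1-2\delta\underline\lambda_{n+1})V_n+C'\lambda^j_{n+1}\sum_i\lambda^i_{n+1}.$$

The last term is summable. Eventually $\underline\lambda_n\ge\min\{\lambda^j_n,1/(2n)\}$. This has infinite sum by Cauchy's condensation test, because $\sum_k2^k\lambda^j_{2^k}=\infty$. Hence $V_n\to0$. □

**PROPOSITION 3.4.** *Suppose that $\sum_i\theta^i\le1$. Then in any zero-sum game on $\Gamma$, $\pi_n\to\tilde\pi$ almost surely on the event that the values remain bounded.*

*Proof.* On $\Omega_R$ the martingales $\sum\lambda^i_nU^i_n$ converge almost surely. Subtract the sequences $e^i_n\to0$ of Lemma 2.1, and put $q_n=Q_n-e_n$. Then

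$$q^i_{n+1}=q^i_n+\lambda^i_{n+1}\{r^i(\cdot,\beta^{-i}(q_n))-q^i_n+o(1)\}.$$

The rest of the argument is pathwise. Write $D^i_n=D^i(q_n)$ and $T^i_n=T^i(q_n)$, let $\bar D$ bound all the $D^i_n$, and let $\Delta$ denote a forward difference. By (3.2),

$$m^i_{n+1}\Delta D^i_n\le T^i_n-(1+3\delta)D^i_n+o(1). \tag{3.3}$$

Let $I=\{i:\theta^i<1\}$. By Lemma 3.3 it suffices to treat these players, and $\sum_{i\in I}T^i_n\to0$. From now on, indices range over $I$. The increments $\Delta m^i_n$ are bounded by some $\kappa$. We can choose $\alpha_i>0$ with sum 1 such that

$$(1-\alpha_i)\Delta m^i_n\le1+\delta\quad\text{for large }n, \tag{3.4}$$

by slightly perturbing a probability vector that dominates $(\theta^i)$. Put $\alpha=\min_i\alpha_i$.

Let $M_n$ be the $k$th largest of the memories $m^i_n$, so that $0\le\Delta M_n\le\kappa$. We prove by induction on $k$ that

$$\max\{D^i_n:m^i_n\ge M_n\}\to0. \tag{3.5}$$

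The case $k=|I|$ is the proposition.

Put $\bar m^i_n=\min\{m^i_n,M_n\}$ and $\bar E_n=\sum_i\bar m^i_nD^i_n$. Consider a player with $m^i_n>M_n$ or $m^i_{n+1}>M_{n+1}$; there is none when $k=1$. By the induction hypothesis and $\Delta D^i_n\to0$, she has $D^i_n=o(1)$, and hence $T^i_n=o(1)$. By (3.3), her contribution to $\Delta\bar E_n$ is at most $o(1)$. Applying (3.3) and (3.4) to the other players gives

$$\Delta\bar E_n\le\sum_i\alpha_iD^i_n\,\Delta\bar m^i_n-2\delta\bar E_n/M_n+o(1). \tag{3.6}$$

Fix $\eta\in(0,1)$, and put $\hat m^i_n=\bar m^i_n+\eta M_n$ and $Y_n=\prod_i(\hat m^i_n)^{\alpha_i}$. At least one $\hat m^i_n$ exceeds $M_n$, so $\eta^{1-\alpha}M_n\le Y_n\le2M_n$. Each $\hat m^i_n$ increases to infinity with bounded increments, so

$$D^i_n\Delta\bar m^i_n\le\hat m^i_nD^i_n\,\Delta\log\hat m^i_n+o(1)\le(\bar E_n+\eta\bar DM_n)\,\Delta\log\hat m^i_n+o(1).$$

Insert this in (3.6), and note that $1+\Delta\log Y_n\le Y_{n+1}/Y_n\to1$. For $W_n=\bar E_n/Y_n$ and large $n$ we obtain

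$$W_{n+1}\le(1-\delta/M_n)W_n+\bar D\eta^\alpha\Delta\log Y_n+o(1/M_n).$$

Now $\Delta\log M_n\le\kappa/M_n$ and $|\log(Y_n/M_n)|\le\log(2/\eta)$. So $W'_n=W_n-\bar D\eta^\alpha\log(Y_n/M_n)$ satisfies

$$W'_{n+1}\le(1-\delta/M_n)W'_n+\bigl[\bar D\eta^\alpha\{\kappa+\delta\log(2/\eta)\}+o(1)\bigr]/M_n .$$

Since $\sum1/M_n=\infty$, it follows that

$$\limsup_nW_n\le\bar D\eta^\alpha\{\kappa/\delta+2\log(2/\eta)\}.$$

The maximum in (3.5) is at most $\bar E_n/M_n\le2W_n$. Letting $\eta\to0$ completes the induction. □

For example, suppose that all players but one use rates $(n+C_i)^{-\rho_i}$, with any exponents in $(1/2,1]$. Then the remaining player may use any sequence allowed in section 2.

## 4. Nonconvergence.

The proofs above suggest how convergence might fail. Suppose that player $i$ holds all the energy while her memory grows with slope $\kappa_i$. At low temperature, the energy can then grow like $(m^i_n)^{1-1/\kappa_i}$. If it is always passed to the player whose memory is growing, it may grow like $n^{\sum_i(1-1/\kappa_i)}$, whereas convergence requires $E_n=o(n)$. We now construct games in which such a transfer sustains a cycle.

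**PROPOSITION 4.1.** *Let $\Gamma$ be connected, and impose either of the following requirements on the learning rates:*

(i) *$\theta^i\le\bar\theta^i$ for each $i$, where the given $\bar\theta^i\in[0,1]$ have sum greater than 1;*

(ii) *$c\le n\lambda^i_n\le c'$ for each $i$ and all large $n$, where $0<c<c'<N-1$ are given.*

*Then there is a zero-sum game on $\Gamma$ with the following property. For any smoothing functions, any sufficiently small $\tau$, and any $\epsilon>0$, there are strictly decreasing rates of order $1/n$ that meet the requirement, and a nonempty open set of initial values, such that with probability at least $1-\epsilon$ the values remain bounded and no player's strategy converges.*

We use only the edges of a spanning tree, and in this section $j\sim i$ refers to that tree. Choose signs $\chi_i=\pm1$ that differ across each edge. Choose $\ell_i>0$ with $\sum\ell_i=1$ and $\sum\chi_i\ell_i=0$. Finally choose $\kappa_i\in(0,\infty)$ with

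$$\sum_i(1-1/\kappa_i)>1. \tag{4.1}$$

In case (i) we can do this with $0\le1-1/\kappa_i\le\bar\theta^i$. In case (ii) we take $1/\kappa_i=\ell_i(c+c')/2$.

### 4.1. A periodic orbit.

Time will be $t=\log n$, and the memory of player $i$ will be $n\mu_i(t)$. Her actions will be vectors $x_i=(x_{ij})_{j\sim i}$, earning $\chi_ix_{ij}\cdot x_{ji}$ on the edge $ij$. Her values will be described by a vector $u_i=(u_{ij})_{j\sim i}$. Let

$$\sigma(t)=(\cos2\pi t,\sin2\pi t,\cos4\pi t,\sin4\pi t).$$

The vectors $\dot\sigma,\ddot\sigma,\dddot\sigma$ are linearly independent at every $t$.

**LEMMA 4.2.** *There are smooth 1-periodic functions $\mu_i>0$, and smooth 1-periodic curves $u_{ij},x_{ij}$ in some $\mathbb R^d$ with $d\ge8$, such that:*

(a) *$0<\mu_i+\dot\mu_i<\kappa_i$, and $\mu_i$ is uniformly as close as we wish to $\kappa_i\ell_i$;*

(b) *$\mu_i\dot u_{ij}=\chi_ix_{ji}-u_{ij}$;*

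(c) *$x_i(t)\cdot u_i(s)<x_i(s)\cdot u_i(s)$ whenever $t\ne s$ modulo 1;*

(d) *$\dot x_{ij}\cdot\dot u_{ij}>0$ at all times;*

(e) *on each edge there is a time at which $\dot u_{ij}\cdot\dot u_{ji}\ne0$ and $\frac{\mathrm d}{\mathrm dt}(\mu_i/\mu_j)\ne0$;*

(f) *four coordinates of $u_{ij}$ equal $\sigma$, and the same coordinates of $u_{ji}$ and $x_{ij}$ vanish.*

*Proof. Step 1: memories and energies.* Partition $\mathbb R/\mathbb Z$ into arcs of lengths $\ell_i$. Let $w_i$ be the indicator of the $i$th arc convolved with a heat kernel. The $w_i$ are positive and analytic, have means $\ell_i$, and sum to 1. By (4.1) we can fix the kernel so narrow that

$$\sum_i\Bigl(\frac1{\ell_i}\int_0^1w_i^2-\frac1{\kappa_i}\Bigr)>1. \tag{4.2}$$

Let $h$ be the reciprocal of a large integer. Call an $h$-periodic function *moderate* if, for each $k\ge0$, its $k$th derivative is $O(h^{-k})$ as $h\to0$. Let $\mu_i$ be the $h$-periodic solution of

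$$\dot\mu_i+\mu_i=\kappa_iw_i(t/h).$$

Then $\mu_i=\kappa_i\ell_i+O(h)$ and $\dot\mu_i$ is moderate, so (a) holds for small $h$.

For $a\in[0,1]$ put

$$w^a_i(t)=(1-a)\ell_i+aw_i(t/h),\qquad\gamma^a=\sum_i\frac{w^a_i\,(\dot\mu_i-1)}{\mu_i}.$$

As $h\to0$, the mean of $\gamma^0$ tends to $-\sum1/\kappa_i$. The mean of $\gamma^1$ tends to the left side of (4.2) minus 1, which is positive. Choose $a$ so that $\gamma^a$ has mean zero; this $a$ stays bounded away from 0. Put

$$\mathcal E(t)=\exp\int_0^t\gamma^a=1+O(h),\qquad f_i=w^a_i\mathcal E/\mu_i .$$

The $f_i$ are moderate and exceed a constant $f_*>0$ independent of $h$. They satisfy

$$\sum_i(f_i+\mu_i\dot f_i)=\dot{\mathcal E}-\gamma^a\mathcal E=0. \tag{4.3}$$

*Step 2: division among the edges.* We seek functions $f_{ij}$, $g_{ij}=-g_{ji}$, and $p_{ij}=-p_{ji}$ such that

$$\sum_{j\sim i}f_{ij}=f_i,\qquad\sum_{j\sim i}p_{ij}=f_i+\mu_i\dot f_i, \tag{4.4}$$

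$$\mu_i\mu_j\dot g_{ij}+(\mu_i+\mu_j)g_{ij}=\mu_jf_{ji}-\mu_if_{ij}. \tag{4.5}$$

Let $S_{ij}$ be the set of nodes on $i$'s side of the edge $ij$. By (4.3) we may take $p_{ij}=\sum_{l\in S_{ij}}(f_l+\mu_l\dot f_l)$. Then $hp_{ij}$ is moderate.

Single out one edge. On all the others set $g_{ij}=0$ and require $\mu_if_{ij}=\mu_jf_{ji}$. Working inward from the leaves, (4.4) determines all the $f_{ij}$, and they are moderate.

On the remaining edge, the right side of (4.5) is $\pm\sum_l\chi_lw^a_l\mathcal E$. This has mean $O(h)$, because $\sum\chi_l\ell_l=0$. Let $g_{ij}$ be the $h$-periodic solution of (4.5). It is bounded and has a moderate derivative, so it varies by $O(h)$. Averaging (4.5) shows that its mean is also $O(h)$. Thus $g_{ij}/h$ is moderate.

*Step 3: inner products.* We next construct the functions that will be $\chi_iu_{ij}(s)\cdot u_{ji}(t)$. Write $r=s-t$, reduced modulo 1 to $[-\frac12,\frac12]$. On an edge with $\chi_i=1$, put

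$$G_{ij}(s,t)=\sum_{k=0}^2g_k(t)\psi_k(r)+\psi(r),\qquad G_{ji}(s,t)=-G_{ij}(t,s).$$

For both orientations define $F_{ij}=-(1+\mu_j(t)\partial_t)G_{ij}$.

Here $\psi_k(r)=b(r/h)r^k/k!$, where $b$ is a fixed smooth function that equals 1 near 0 and is supported in $(-1,1)$. The function $\psi$ is smooth, odd, and 1-periodic. For a constant $K$ chosen below, it satisfies

$$\psi'(r)=-K(r/h)^2\ \text{ for }|r|\le h,\qquad\max|\psi|+\max\psi'=O(Kh).$$

Such a $\psi'$ is obtained by cutting off the parabola within $|r|\le2h$ and restoring mean zero with a multiple of a fixed bump at $r=\frac12$.

On the diagonal $s=t$, the quantities $G_{ij}$, $\partial_sG_{ij}$, $\partial_tG_{ij}$, and $\partial_s\partial_tG_{ij}$ equal $g_0$, $g_1$, $\dot g_0-g_1$, and $\dot g_1-g_2$. Take $g_0=g_{ij}$ and $g_1=(f_{ji}-g_{ij})/\mu_i$, and define $g_2$ by

$$g_0+\mu_ig_1+\mu_j(\dot g_0-g_1)+\mu_i\mu_j(\dot g_1-g_2)=-p_{ij}. \tag{4.6}$$

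Each $h^{k-1}g_k$ is moderate. By (4.5) and (4.6), for both orientations,

$$F_{ij}=f_{ij}\quad\text{and}\quad F_{ij}+\mu_i\partial_sF_{ij}=p_{ij}\qquad\text{on the diagonal}.$$

By (4.4), the gap

$$H_i(s,t)=f_i(s)-\sum_{j\sim i}F_{ij}(s,t)$$

therefore vanishes on the diagonal, together with $\partial_sH_i$.

Suppose first that $\psi$ is omitted. Then the second derivatives of $F_{ij}$ and $H_i$ are $O(h^{-2})$, with constants independent of $K$. Hence $|H_i|=O((r/h)^2)$. Also $F_{ij}=0$ for $|r|\ge h$.

Restoring $\psi$ adds $\mu_j(t)\psi'(r)-\psi(r)$ to $F_{ij}$. This equals $-K(r/h)^2(\mu_j-r/3)$ for $|r|\le h$, and is bounded above by $O(Kh)$ everywhere. Choose $K$ large, and then $h$ so small that the latter terms total less than $f_*/2$. For some $c_0>0$ we then have

$$H_i(s,t)\ge c_0r^2,\qquad\partial_s\partial_tF_{ij}(t,t)>0. \tag{4.7}$$

Moreover, by (4.6) and the definition of $p_{ij}$,

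$$h\mu_i\mu_j\,\partial_s\partial_tG_{ij}(t,t)=-a\sum_{l\in S_{ij}}w_l'(t/h)+O(h),$$

while

$$\frac{\mathrm d}{\mathrm dt}\log\frac{\mu_i}{\mu_j}=\Bigl(\frac{w_i}{\ell_i}-\frac{w_j}{\ell_j}\Bigr)(t/h)+O(h).$$

Both leading terms are analytic functions of $t/h$ that do not vanish identically. So for small $h$ there is a time at which both left sides are nonzero. We now fix $h$.

*Step 4: the curves.* On each edge with $\chi_i=1$, replace $\psi_0,\psi_1,\psi_2,\psi$ by trigonometric polynomials that are close to them in $C^3$ and have the same derivatives of order at most 2 at zero. Define $G_{ji}$ from $G_{ij}$ as before. The identities on the diagonal are unchanged, and $H_i$ and $F_{ij}$ change little in $C^2$. Thus (4.7) survives with a smaller $c_0$.

Now $G_{ij}$ is a finite sum of products of a function of $s$ and a function of $t$. We can therefore write $G_{ij}(s,t)=\chi_iu_{ij}(s)\cdot u_{ji}(t)$. Append $(\sigma,0)$ to one curve of each edge and $(0,\sigma)$ to the other, and pad with zeros to a common dimension. This leaves $G_{ij}$ unchanged. Define the $x_{ij}$ by (b), so that (f) holds.

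Then $F_{ij}(s,t)=x_{ij}(t)\cdot u_{ij}(s)$. Hence (4.7) gives (c) and (d), and the end of Step 3 gives (e). □

### 4.2. Making the orbit attracting.

By (c), the action $x_i(t)$ is the best one on the orbit against the values $u_i(t)$. We are still free to choose how a player responds to values just off the orbit. Call a smooth 1-periodic family of positive definite symmetric matrices $P_{ij}(t)$ *admissible* if $P_{ij}\dot u_{ij}=\dot x_{ij}$.

**LEMMA 4.3.** *On each edge there are admissible $P_{ij}$ and $P_{ji}$ such that all Floquet multipliers of*

$$\mu_i\dot\xi_{ij}=\chi_iP_{ji}\xi_{ji}-\xi_{ij},\qquad\mu_j\dot\xi_{ji}=\chi_jP_{ij}\xi_{ij}-\xi_{ji} \tag{4.8}$$

*lie strictly inside the unit circle.*

*Proof.* Call the players 1 and 2, with $\chi_1=1$, and drop the second subscripts. By (d), the matrices

$$P^0_i=\frac{\dot x_i\dot x_i^{\mathsf T}}{\dot x_i\cdot\dot u_i}+\Pi_i,\qquad\Pi_i=I-\frac{\dot u_i\dot u_i^{\mathsf T}}{|\dot u_i|^2},$$

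are admissible. Write the corresponding system (4.8) as $\dot\xi=L(t)\xi$, with fundamental matrix $\Phi(t)$ and $\Phi(0)=I$.

Let $\omega(\xi,\xi')=\xi_1\cdot\xi_2'-\xi_2\cdot\xi_1'$. Along pairs of solutions, $\dot\omega=-(1/\mu_1+1/\mu_2)\omega$. So each $\Phi(t)$ is a scalar multiple of a symplectic matrix, and $\Phi(1)=\varrho\,\Phi_*$ with $\Phi_*$ symplectic and $0<\varrho<1$. We show that admissible changes bring the period map arbitrarily close to $\varrho I$.

Choose an open interval $J\subset(0,1)$ on which both inequalities in (e) hold. For $t\in J$, let $\mathcal N_t$ be the plane spanned by $(\dot u_1,0)$ and $(0,\dot u_2)$. The form $\omega$ is nondegenerate on it.

*Step 1: short pulses.* Fix $t\in J$, and let $S$ be positive semidefinite with $S\dot u_1(t)=0$. Add to $P^0_1$ the matrix $\mu_2\Pi_1S\Pi_1$ times a nonnegative bump of integral 1 near $t$, repeated periodically. The result is admissible. As the support shrinks to $t$, the transition across the bump tends to the shear

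$$(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2-S\xi_1).$$

Pulses in $P_2$ similarly give $(\xi_1,\xi_2)\mapsto(\xi_1+S'\xi_2,\xi_2)$, for positive semidefinite $S'$ with $S'\dot u_2(t)=0$. Successive pulses give products of these shears.

These products include every symplectic map that fixes $\mathcal N_t$ pointwise. Indeed, the $\omega$-complement of $\mathcal N_t$ is $\dot u_2^\perp\times\dot u_1^\perp$. In dual bases of its two factors, $S$ and $S'$ are arbitrary positive semidefinite matrices of size $d-1$. For positive definite $S$,

$$\left[\begin{pmatrix}I&S^{-1}\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-S&I\end{pmatrix}\right]^6=I,$$

so the inverses of these two shears are also products of allowed shears. Every symmetric matrix is a difference of positive definite ones. We therefore obtain all upper and lower symmetric shears, and these generate the symplectic group.

*Step 2: three transversal planes.* Put $\mathcal D=\mathrm d/\mathrm dt-L$ and $\rho_i=-\dot\mu_i/\mu_i$, so that $\rho_1\ne\rho_2$ on $J$. Differentiating (b) shows that, for scalar functions $a_1,a_2$,

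$$\mathcal D(a_1\dot u_1,a_2\dot u_2)=\bigl((\dot a_1+\rho_1a_1)\dot u_1,\ (\dot a_2+\rho_2a_2)\dot u_2\bigr)+(a_1-a_2)\Bigl(\frac{\dot x_2}{\mu_1},\frac{\dot x_1}{\mu_2}\Bigr).$$

With $z=(\dot u_1,\dot u_2)$ we get $\mathcal Dz=(\rho_1\dot u_1,\rho_2\dot u_2)$. Hence $z$ and $\mathcal Dz$ span $\mathcal N_t$.

Project onto the four coordinates of $\xi_1$ in which $u_1=\sigma$. In these coordinates $u_2=x_1=0$ and $x_2=\sigma+\mu_1\dot\sigma$. The plane $\mathcal N_t$ projects onto the span of $\dot\sigma$, and $\mathcal D^2z$ projects to $(\rho_1-\rho_2)\ddot\sigma$ modulo $\dot\sigma$.

The second component of $\mathcal D^2z$ lies in the span of $\dot u_2$ and $\dot x_1$. In the four coordinates, its image under $P^0_2$ is therefore a multiple of $\dot x_2$. It follows that $\mathcal D^3z$ projects to $(\rho_1-\rho_2)\dddot\sigma$ modulo $\dot\sigma,\ddot\sigma$. Thus $z,\mathcal Dz,\mathcal D^2z,\mathcal D^3z$ are linearly independent.

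The curve $\zeta=\Phi^{-1}z$ has $k$th derivative $\Phi^{-1}\mathcal D^kz$. By Taylor's formula,

$$\zeta(t)\wedge\dot\zeta(t)\wedge\zeta(t+s)\wedge\dot\zeta(t+s)=\frac{s^4}{12}\,(\zeta\wedge\dot\zeta\wedge\ddot\zeta\wedge\dddot\zeta)(t)+O(s^5).$$

So for sufficiently close $t_0<t_1<t_2$ in $J$, the planes $V_k=\Phi(t_k)^{-1}\mathcal N_{t_k}$ satisfy $V_0\cap V_1=V_1\cap V_2=0$.

By Step 1, we can approximate any period map $\Phi(1)B_2B_1B_0$ in which $B_k$ is symplectic and fixes $V_k$ pointwise. It remains to show that the products $B_2B_1B_0$ are dense in the symplectic group, since they then approximate $\Phi_*^{-1}$.

*Step 3: factorization.* Let $B$ be symplectic with $BV_0\cap V_2=0$. Such matrices are dense, since the condition fails only on a proper analytic subset of a connected group. As $V_1\cap V_2=0$, there is a linear map $\iota_0:V_0\to\mathbb R^{2d}$ with

$$\omega(\iota_0e,y)=\omega(e,y)\ \ (y\in V_1),\qquad\omega(\iota_0e,y)=\omega(Be,y)\ \ (y\in V_2).$$

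The space $V_1+V_2+\iota_0V_0$ has dimension at most 6, so it lies in a symplectic subspace of dimension at most 12. The $\omega$-complement of that subspace has dimension at least 4. It therefore contains two independent vectors with any prescribed $\omega$-product. Hence there is an injective linear map $\iota_1$ from $V_0$ into this complement such that $\iota=\iota_0+\iota_1$ preserves $\omega$. The plane $\iota V_0$ meets $V_1+V_2$ only in 0.

The maps $e+y\mapsto\iota e+y$ on $V_0\oplus V_1$ and $\iota e+y\mapsto Be+y$ on $\iota V_0\oplus V_2$ are thus injective and preserve $\omega$. Witt's theorem (Artin (1957, Chapter III)) states that any such map on a subspace extends to a symplectic map of the whole space. Call the extensions $B_1$ and $B_2$. Then $B_0=(B_2B_1)^{-1}B$ fixes $V_0$ pointwise, as required. □

### 4.3. A finite game.

We now turn the orbit into a normal form game and restore the noise. The last step is the usual argument for trapping a stochastic approximation near an attractor (compare Benaïm (1999, section 7)).

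*Proof of Proposition 4.1. Step 1: response functions.* Let $P_i$ be block diagonal, with the blocks $P_{ij}$ of Lemma 4.3, so that $P_i\dot u_i=\dot x_i$. By (f), $u_i$ is an embedded closed curve. For $y$ near it, let $t=t(y)$ be the parameter of the nearest point, and put

$$\phi_i(y)=x_i(t)\cdot y+\tfrac12(y-u_i(t))^{\mathsf T}P_i(t)(y-u_i(t)).$$

By (c), $\dot x_i\cdot u_i=0$. The partial derivative of the right side in $t$ is therefore $O(|y-u_i(t)|^2)$, so

$$\nabla\phi_i(y)=x_i(t)+P_i(t)(y-u_i(t))+O(|y-u_i(t)|^2).$$

On the curve this gives $\nabla\phi_i=x_i$ and, using $P_i\dot u_i=\dot x_i$ again, $\nabla^2\phi_i=P_i$.

On a small enough compact neighborhood $\mathcal K_i$ of the curve,

$$\phi_i(y)>\phi_i(y')+\nabla\phi_i(y')\cdot(y-y')\qquad(y\ne y'). \tag{4.9}$$

For nearby points this holds because the Hessian is positive definite. For the remaining pairs it follows from (c) by compactness.

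By (b), $u$ is a periodic solution of

$$\mu_i(t)\,\dot y_{ij}=\chi_i\frac{\partial\phi_j}{\partial y_{ji}}(y_j)-y_{ij}. \tag{4.10}$$

Because the $P_i$ are block diagonal, the linearization along $u$ splits into the systems (4.8), one for each edge. Hence $u$ is exponentially stable, and so it is stable under persistent perturbations (Khalil (2002, section 9.2)). Precisely, for small $\eta>0$ there is $\delta_1>0$ with the following property. If a path starts within $\delta_1$ of $u$, and satisfies (4.10) up to an error $\delta_1$ for as long as it has stayed within $\eta$ of $u(t)$, then it stays within $\eta/2$ of $u(t)$ forever.

Take $\eta$ so small that these neighborhoods lie in the $\mathcal K_i$, and that $|\nabla\phi_i(y)-x_i(t)|$ is less than a quarter of the diameter of the curve $x_i$ whenever $|y-u_i(t)|\le\eta$. That diameter is positive by (d).

*Step 2: the game.* Let $A^i$ be a finite net in $\mathcal K_i$. For $a\in A^i$, put $X_i(a)=\nabla\phi_i(a)$, with components $X_{ij}(a)$, and $b_i(a)=\phi_i(a)-a\cdot X_i(a)$. Extend $X_i$ to mixed strategies by taking expectations. With $d_i$ the degree of $i$ in the tree, define

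$$r^{ij}(a,a')=\chi_iX_{ij}(a)\cdot X_{ji}(a')+b_i(a)/d_i-b_j(a')/d_j .$$

This game is zero-sum on each edge.

Let $\Lambda_i(y)$ be the vector with entries $X_i(a)\cdot y+b_i(a)$. Up to a bounded constant vector, $r^i(\cdot,\pi^{-i})$ equals $\Lambda_i$ evaluated at $(\chi_iX_{ji}(\pi^j))_{j\sim i}$.

Suppose $y\in\mathcal K_i$, and suppose $Q^i$ is within $\delta_2$, in the supremum norm, of $\Lambda_i(y)$ plus a constant vector. By (4.9), the loss $\phi_i(y)-\Lambda_i(y)(a)$ extends to a continuous nonnegative function on $\mathcal K_i\times\mathcal K_i$ that vanishes only when $a=y$. Its mean under $\beta^i(Q^i)$ exceeds its minimum over $A^i$ by at most $2\delta_2+2\tau\max|v^i|$. Therefore, given $\delta_3>0$, a fine net and small $\delta_2$ and $\tau$ ensure that

$$|X_i(\beta^i(Q^i))-\nabla\phi_i(y)|\le\delta_3, \tag{4.11}$$

uniformly in $y$. We take $\delta_3$ small compared with $\delta_1$ and with the diameters of the curves $x_i$.

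*Step 3: the learning process.* Let $n_0=\mathrm e^k$ for a large integer $k$, and put

$$t_n=\log(n+n_0),\qquad1/\lambda^i_n=(n+n_0)\,\mu_i(t_n).$$

The derivative of the last expression in $n$ is $\mu_i+\dot\mu_i\in(0,\kappa_i)$. By (a) and the choice of $\kappa_i$, these rates are strictly decreasing, are of order $1/n$, and meet requirement (i) or (ii). Also

$$\lambda^i_{n+1}=(t_{n+1}-t_n)\{1+O(1/n_0)\}/\mu_i(t_n).$$

Start with each $Q^i_0$ within $\delta_2/2$ of $\Lambda_i(u_i(0))$. Define $y_0=u(0)$ and

$$y_{ij,n+1}=y_{ij,n}+\lambda^i_{n+1}\{\chi_iX_{ji}(\pi^j_n)-y_{ij,n}\}.$$

Since $\Lambda_i$ is affine, (2.2) shows that $Q^i_n$ equals $\Lambda_i(y_{i,n})+e^i_n$ plus a bounded constant vector. Here $e^i_n$ is as in Lemma 2.1, with $\|e_0\|_\infty<\delta_2/2$.

Until $\|e_n\|_\infty$ first exceeds $\delta_2$, the values lie in a bounded set independent of $n_0$. The martingales $\sum\lambda^i_nU^i_n$, stopped at that time, have variance $O(1/n_0)$. By Doob's inequality and Lemma 2.1, with probability $1-O(1/n_0)$ we have $\|e_n\|_\infty\le\delta_2$ for all $n$.

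On this event the values are bounded. Interpolate the $y_n$ linearly at the times $t_n$. By (4.11), this path satisfies (4.10) with error $O(\delta_3+1/n_0)$ for as long as it has stayed within $\eta$ of $u$. For large $n_0$ it therefore stays there forever.

Thus $X_i(\pi^i_n)$ always lies within a third of the diameter of the curve $x_i$ from $x_i(t_n)$. Every point of that curve is a limit point of $x_i(t_n)$, so $\pi^i_n$ does not converge. □

A small change in the rewards adds only a uniformly small term to $e_n$. The cycling therefore persists on an open set of games, including games in which every edge of $\Gamma$ is active. Combining the three propositions gives the thresholds.

**COROLLARY 4.4.** *Let $\Gamma$ be connected. Call a requirement on the rates* safe *if, for all rates that meet it, all zero-sum games on $\Gamma$, all smooth best responses, and all initial values, the strategies converge almost surely on the event that the values remain bounded.*

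(i) *For $\bar\theta\in[0,1]^N$, the requirement that $\theta^i\le\bar\theta^i$ for each $i$ is safe if and only if $\sum_i\bar\theta^i\le1$.*

(ii) *For $c>0$, the requirement that $\lambda^i_n=O(1/n)$ and $\liminf_nn\lambda^i_n\ge c$ for each $i$ is safe if and only if $c\ge N-1$.*

In particular, a common bound on the growth of memory per play is safe exactly when it is at most $N/(N-1)$.

## 5. Related algorithms.

Since only (2.2) was used, the results apply to two other algorithms. For both, the values are automatically bounded, so Propositions 3.2 and 3.4 give almost sure convergence without qualification.

The first is the version of (2.1) used by Sayin et al. (2021), in which $\lambda^i_{n+1}/\pi^i_n(a)$ is replaced by its minimum with 1. If realized rewards are bounded, the values stay in a fixed bounded set, and the truncation is inactive after a deterministic time. In the proof of Proposition 4.1 with large $n_0$, it is inactive for as long as $\|e_n\|_\infty\le\delta_2$, so that proof also applies.

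The second is stochastic fictitious play, in which player $i$ moves her belief about each neighbor a fraction $\lambda^i_{n+1}$ of the way toward that neighbor's latest action. Her expected rewards under these beliefs satisfy (2.2) with bounded noise.

For Proposition 4.1 we must also supply initial beliefs. By (b) and periodicity, $u_{ij}(0)$ is a weighted average of the points $\chi_ix_{ji}(t)$. For a fine net it is therefore close to $\chi_iX_{ji}(\pi)$ for some mixed strategy $\pi$ of player $j$. Taking such strategies as the initial beliefs gives $e_0=0$, with $y_0$ within $\delta_1$ of $u(0)$. The rest of the proof is unchanged.

## 6. Conclusion.

We have shown that value-based learners in zero-sum games need not coordinate their learning rates, provided that the rates do not fall too abruptly. The decay indices of the players draw on a common budget of 1, whatever the connected graph that links them. For rates of order $1/n$, the lower bound $(N-1)/n$ is an alternative guarantee. Neither constant can be improved.

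These are worst-case thresholds. Particular rates beyond them, such as a common sequence, can still give convergence. Our examples also have many actions and a low temperature, and they cycle from an open set of initial values rather than from all of them. The thresholds for a fixed number of actions remain to be found.
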